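# Sharp explosion thresholds for large symmetric Lotka-Volterra systems with polynomially sparse interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lotka-Volterra (LV) systems with $n$ species whose symmetric interaction matrix has independent centered entries, with a variance profile and bounded normalized moments. Hachem described the globally stable equilibrium of such a system when the matrix has norm less than one and the row sums of the profile are less than $1/4$. For dense Gaussian interactions, the predicted threshold is $1/2$. We show that in the sparse model the constant $1/4$ cannot be increased.

More precisely, we compute the worst-case explosion threshold when each species has about $n^\gamma$ partners, with $1/(\ell+1)<\gamma<1/\ell$. It is an explicit number $\alpha_\ell$, with $\alpha_1=1/2$, $\alpha_2=\sqrt2-1$ and $\alpha_\ell\to1/4$. Below $\alpha_\ell$, all trajectories are bounded with high probability, whatever the profile and the entry laws. Above $\alpha_\ell$, suitable two-valued interactions on an Erdős-Rényi graph make an open set of trajectories explode in finite time, with high probability. Global stability between $1/4$ and $\alpha_\ell$ is not addressed.

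## 1. Introduction

The LV equation
$$\dot u(t)=u(t)\odot\big(r+(\Sigma-I_n)u(t)\big),\qquad u(0)\in(0,\infty)^n,\tag{1}$$
describes the abundances of $n$ species with growth rates $r\in(0,\infty)^n$ and interaction matrix $\Sigma$. Here $\odot$ is the entrywise product. We take $\Sigma$ symmetric, with independent centered entries above the diagonal, and we call $V$ the matrix of their variances. The strength of the interactions is measured by the largest row sum $\alpha$ of $V$.

For dense Gaussian interactions, the computations of Bunin [Bun17] and Galla [Gal18] predict a single stable equilibrium for $\alpha<1/2$. The rigorous description of this equilibrium by Akjouj, Hachem, Maïda and Najim [AHMN23] requires $\alpha<1/4$, although their limiting equations are solvable up to $1/2$. Hachem [Hac24] extended that description to non-Gaussian entries and sparse variance profiles by means of an Approximate Message Passing (AMP) algorithm. He assumes that $\|\Sigma\|<1$ and $\alpha<1/4$, and his answer depends on the entries only through their variances. One might therefore expect the theorem to hold up to $1/2$ whenever the number of partners of a species grows quickly enough. We show that it does not, even when this number is a power of $n$.

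Boundedness of the solutions of (1) is governed by
$$\Lambda(\Sigma)=\max\{\langle u,\Sigma u\rangle:\ u\in\mathbb R_+^n,\ \|u\|=1\}.$$
The condition $\Lambda(\Sigma)<1$ is used by Gueddari and Hachem [GH25] for a stochastic version of (1). For a GOE matrix whose norm tends to $2$, Montanari and Richard [MR16] proved that $\Lambda\to\sqrt2$, which corresponds to $\alpha=1/2$. The natural semidefinite relaxation does not improve on the spectral bound $2$ [BKW20]. For sparse non-Gaussian matrices, we know of no earlier bound better than the spectral one. Effects of the graph and of the entry law have been studied by physical methods at bounded mean degree, where individual interactions remain of order one [MTB22, TAA+25, LMA25, TDM25]. In our regime every interaction tends to zero.

The mechanism behind our examples is as follows. Suppose that the degree is $n^\gamma$ with $1/(\ell+1)<\gamma<1/\ell$. The first $\ell$ layers around a species can then form a tree. On a tree, a non-negative vector can avoid all the negative interactions. It retains a fraction $\mathbb EX_+^2$ of the variance, where $X$ is the normalized entry, and this fraction is close to one for a strongly skewed law. Beyond the $\ell$-th layer, each species receives a sum of many contributions, and the fraction falls to the Gaussian value $1/2$. Joining the tree to an AMP vector on the remaining species gives a lower bound on $\Lambda$. The larger part of the paper shows that no profile and no law can beat the limit of these examples.

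Section 2 states the results on $\Lambda$, and Section 3 applies them to (1). The upper bounds are proven in Section 4 and the lower bound in Section 5.

## 2. Sparse quadratic forms on the orthant: problem statement and results

The dependence on $n$ is left implicit, and "w.h.p." means with probability tending to one. Squares and square roots of vectors are entrywise. The letter $\xi$ denotes a standard Gaussian variable independent of everything else. The constants $C,c>0$ do not depend on $n$.

Let $X$ and $S=[s_{ij}]$ be symmetric $n\times n$ matrices with zero diagonals, and put $W_{ij}=\sqrt{s_{ij}}\,X_{ij}$.

**Assumption 1.** The variables $(X_{ij})_{i<j}$ are independent, centered and of unit variance. For each $k$, $\sup_n\max_{i<j}\mathbb E|X_{ij}|^k<\infty$.

**Assumption 2.** The matrix $S$ is deterministic. For some $\gamma\in(0,1]$, we have $0\le s_{ij}\le Cn^{-\gamma}$. Moreover, $\limsup_n\max_i\sum_js_{ij}\le1$.

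The influence of the entry laws is measured by a number $\theta\in[1/2,1]$.

**Assumption 3.** For all non-negative numbers $(a_{ij})$ and $\sigma$,
$$\mathbb E\Big(\sum_{i<j}a_{ij}X_{ij}+\sigma\xi\Big)_+^2\le\theta\sum_{i<j}a_{ij}^2+\frac{\sigma^2}2 .$$

**Lemma 1.** Under Assumption 1, Assumption 3 always holds with $\theta=1$. It holds with $\theta=1/2$ if the entries have symmetric laws. It holds with $\theta=\mathbb E(X_{12})_+^2=2/e$ if the $X_{ij}+1$ are standard exponential variables.

We next define the limiting values. For $\lambda>\sqrt2$, let
$$z(\lambda)=\lambda-\sqrt{\lambda^2-2}\in(0,\sqrt2)$$
be the smaller root of $1/z+z/2=\lambda$. For $\ell\ge1$ and $\theta\in[0,1]$, consider the quadratic form on $\mathbb R^{\ell+1}$
$$Q_\lambda(c)=2\sqrt\theta\sum_{k=1}^\ell c_{k-1}c_k+\frac{z(\lambda)}2c_\ell^2-\lambda\sum_{k=0}^\ell c_k^2 .$$
For $c\neq0$ it is strictly decreasing in $\lambda$. We set
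$$\lambda_\ell(\theta)=\inf\{\lambda>\sqrt2:\ Q_\lambda\text{ is negative definite}\}.$$

**Lemma 2.** The form $Q_\lambda$ is negative definite if and only if the recursion
$$z_\ell=z(\lambda),\qquad \frac1{z_p}=\lambda-\theta z_{p+1}\quad(p=\ell-1,\dots,1)\tag{2}$$
defines positive numbers with $\theta z_1<\lambda$. If this is the case and $\theta\ge1/2$, then $z_1\ge\dots\ge z_\ell$. Furthermore:

1. $\lambda_1(\theta)=\sqrt2$.
2. For $\theta>2/3$, $\lambda_2(\theta)^2=\theta\big(1+\sqrt{2\theta/(2\theta-1)}\big)>2$.
3. For $\theta\ge1/2$, $\ 2\sqrt\theta\cos\frac\pi{\ell+2}\le\lambda_\ell(\theta)\le2\sqrt\theta$.

Both lemmas are proven in Appendix A. Our first theorem applies to every profile.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\ell\geq1$ be an integer with $\gamma>1/(\ell+1)$. Then
$$\Lambda(W)\le\lambda_\ell(1)+o_{\mathbb P}(1).$$
Under Assumption 3, we also have $\Lambda(W)\le2\sqrt\theta+o_{\mathbb P}(1)$.

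In particular, the Gaussian bound $\sqrt2$ holds for all laws when $\gamma>1/2$, and for all $\gamma>0$ when the laws are symmetric.

The second theorem concerns the *Erdős-Rényi model*. Let $K\sim n^\gamma$, and let $A$ be the adjacency matrix of the random graph $G(n,K/n)$. Take $S=A/K$. Let the $X_{ij}$ be i.i.d. and independent of $A$, with a fixed law satisfying Assumption 1. Write $\theta_+=\mathbb E(X_{12})_+^2$.

**Theorem 4.** In the Erdős-Rényi model with $1/(\ell+1)<\gamma<1/\ell$,
$$\Lambda(W)\ge\lambda_\ell(\theta_+)-o_{\mathbb P}(1).$$
Under Assumption 3, we also have $\Lambda(W)\le\lambda_\ell(\theta)+o_{\mathbb P}(1)$.

A centered two-valued variable of unit variance which is positive with probability $a$ has $\theta_+=1-a$. Moreover, $\lambda_\ell(1-a)\to\lambda_\ell(1)$ as $a\to0$, because a positive value of $Q_\lambda$ persists under a small change of $\theta$. Thus the constant $\lambda_\ell(1)$ in Theorem 3 is optimal for $1/(\ell+1)<\gamma<1/\ell$.

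For centered exponential entries the two bounds of Theorem 4 coincide, and $\Lambda(W)\to\lambda_\ell(2/e)$ in probability. This limit equals $\sqrt2$ for $\ell=1$, exceeds $\sqrt2$ for $\ell=2$, and tends to $\sqrt{8/e}$ as $\ell\to\infty$.

## 3. Application to the explosion of LV systems

We say that (1) is *bounded* if all its solutions are global and bounded. We say that it is *explosive* if the solutions issued from a non-empty open subset of $(0,\infty)^n$ tend to infinity in finite time. An explosive system has no globally stable equilibrium. The following elementary lemma uses the classical passage to replicator variables [HS98].

**Lemma 5.** Let $\Sigma$ be symmetric and $r\in(0,\infty)^n$. Then (1) is bounded if $\Lambda(\Sigma)<1$, and explosive if $\Lambda(\Sigma)>1$.

*Proof.* Put $N=\sum_iu_i$, $x=u/N$, $w=(\Sigma-I)x$ and $H=\langle x,w\rangle$. Then
$$\dot N=N\langle r,x\rangle+N^2H .$$
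If $\Lambda(\Sigma)<1$, then $H\le-(1-\Lambda(\Sigma))/n$, so $N$ stays bounded.

Now regard $x$ as a probability measure on $[n]$. Since $\dot x_i=x_i\big(r_i-\langle r,x\rangle+N(w_i-H)\big)$,
$$\dot H=2\,\mathrm{Cov}_x(w,r)+2N\,\mathrm{Var}_x(w)\ge-\frac{\|r\|_\infty^2}{2N}.$$
If $\Lambda(\Sigma)>1$, then for some $c>0$ the open set of initial conditions with $H(0)>2c$ and $N(0)>\|r\|_\infty/c$ is non-empty. As long as $H\ge c$, we have $\dot N\ge cN^2$, and this can last at most a time $1/(cN(0))$. During that time, $H$ decreases by at most $\|r\|_\infty^2/(2cN(0)^2)<c/2$. Hence $H$ never reaches $c$, and $N$ explodes. ∎

Call $\Sigma=[\sqrt{V_{ij}}X_{ij}]$ a *model of degree $n^\gamma$* if $X$ satisfies Assumption 1 and $V$ is a deterministic symmetric matrix with zero diagonal such that:

- $0\le V_{ij}\le Cn^{-\gamma}$;
- each row of $V$ has at most $Cn^\gamma$ non-zero entries, and has sum at least $c$.

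This is Hypothesis 1 of [Hac24] with $K_n=\lceil n^\gamma\rceil$. Define $\alpha_\ell=\lambda_\ell(1)^{-2}$. Lemma 2 gives the following values.

| range of $\gamma$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $(\frac15,\frac14)$ | $\gamma\to0$ |
|---|---|---|---|---|---|
| $\alpha_\ell$ | $1/2$ | $\sqrt2-1$ | $\approx0.352$ | $\approx0.319$ | $\to1/4$ |

**Theorem 6.** Let $\ell\ge1$ and $1/(\ell+1)<\gamma<1/\ell$.

1. For every model of degree $n^\gamma$ with $\limsup_n\max_i\sum_jV_{ij}<\alpha_\ell$, w.h.p. the system (1) is bounded for all $r$. If the entry laws are symmetric, $\alpha_\ell$ can be replaced with $1/2$.
2. For every $\alpha>\alpha_\ell$, there is a model of degree $n^\gamma$ for which w.h.p. the system (1) is explosive for all $r$. Its $X_{ij}$ are i.i.d. and two-valued, and the row sums of $V$ converge uniformly to $\alpha$.

*Proof.* For the first part, choose $\alpha$ strictly between the $\limsup$ and the threshold. Theorem 3, applied to $S=V/\alpha$, gives $\Lambda(\Sigma)<1$ w.h.p.

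For the second part, choose a two-valued law with $\sqrt\alpha\,\lambda_\ell(\theta_+)>1$, and take $V=\alpha A/K$ in the Erdős-Rényi model. W.h.p. all the degrees are $(1+o(1))K$, and $\Lambda(\Sigma)>1$ by Theorem 4. By Fubini's theorem, both properties hold along some deterministic sequence of graphs, the second one w.h.p. over $X$.

In both cases Lemma 5 concludes. ∎

**Remark 1.** Since $\alpha_\ell\to1/4$, for every $\alpha>1/4$ there is a model of strength $\alpha$ that satisfies Hypotheses 1 and 4 of [Hac24] and w.h.p. has no globally stable equilibrium. Thus the two smallness hypotheses of [Hac24, Th. 5] cannot be replaced with a row-sum bound larger than $1/4$, even for bounded i.i.d. entries and polynomial degrees.

**Remark 2.** Theorem 6 does not assert global stability between $1/4$ and $\alpha_\ell$, nor explosion from every initial condition above $\alpha_\ell$. We do not determine the threshold at the exponents $\gamma=1/2,1/3,\dots$

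## 4. Proofs of the upper bounds

### 4.1 A general bound and proof outline

We say that $S$ is *spread* if, for all $I,J\subset[n]$,
$$\sum_{i\in I,\,j\in J}s_{ij}\le C\Big(\frac{|I||J|}n+\frac{(|I|+|J|)\log n}{n^\gamma}\Big).\tag{3}$$

**Proposition 7.** Let Assumptions 1–3 hold with $\gamma>1/(\ell+1)$. Let $\lambda>0$ and $z_1\ge\dots\ge z_\ell>0$ satisfy
$$\theta z_1\le\lambda,\qquad \frac1{z_p}+\theta z_{p+1}\le\lambda\quad(1\le p<\ell),\tag{4}$$
$$\frac1{z_p}+\frac{z_p}2\le\lambda\quad(1\le p\le\ell).\tag{5}$$
Then $\Lambda(W)\le\lambda+o_{\mathbb P}(1)$. If $\gamma<1/\ell$ and $S$ is spread, then (5) is needed only for $p=\ell$.

*Proof of Theorem 3.* Take $\theta=1$, $\lambda>\lambda_\ell(1)$, and the $z_p$ given by (2). Then (4) holds. Since $z(\lambda)\le z_p\le z_1<\lambda$, each $z_p$ lies between the two roots $\lambda\pm\sqrt{\lambda^2-2}$ of $1/z+z/2=\lambda$. This gives (5). For the second assertion, take $\lambda=2\sqrt\theta$ and $z_p=1/\sqrt\theta$ for all $p$. ∎

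*Proof of the upper bound in Theorem 4.* By Chernoff's inequality, the number of edges between $I$ and $J$ exceeds $2K|I||J|/n+t$ with probability at most $e^{-t}$. Taking $t=3(|I|+|J|)\log n$ and a union bound, we see that (3) holds w.h.p. The row sums of $S$ are uniformly $1+o(1)$ w.h.p. We condition on $A$ and apply the last assertion of Proposition 7, with $\lambda>\lambda_\ell(\theta)$ and the $z_p$ given by (2). ∎

To prove Proposition 7, we sort the coordinates of a test vector by magnitude, as in the argument of Kahn and Szemerédi [FKS89]. The magnitudes are divided into narrow *levels*, and consecutive levels are grouped into *classes*. The levels are treated one at a time:

1. The larger coordinates are few enough to be fixed by a union bound.
2. The interactions inside the level can be made Gaussian. A comparison inequality of van Handel [vH17] then turns them into a linear term.
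3. The field created by earlier levels of the same class is also nearly Gaussian. Only the earlier classes can benefit from the factor $\theta$.

The contributions are summed with the weights $z_p$, which play the same role as the dual variables in Lehner's norm formula [Leh99].

### 4.2 Reduction to vectors with separated levels

After a rescaling by $1+o(1)$, the row sums of $S$ are at most one. Fix $\gamma'\in(1/(\ell+1),\gamma)$. Fix an integer $m$ so large that $\kappa=\gamma'/m$ satisfies
$$\gamma'+2\kappa<\gamma,\qquad\kappa<\gamma/10 .$$
Let $L\ge2$ be an integer, and put $\tau=\kappa/L$, $\epsilon=\tau/10$ and $M=\ell m$.

**Truncation.** Replace $X_{ij}$ with $X_{ij}\mathbf 1_{|X_{ij}|\le n^\epsilon/4}$, recentered and renormalized. By Assumption 1, the change in $L^2$ is smaller than any power of $1/n$. Hence $W$ changes by $o_{\mathbb P}(1)$ in Frobenius norm. Assumption 1 is preserved, and Assumption 3 holds up to an additive error $o(1)(\sum a_{ij}^2+\sigma^2)$. We may thus assume that $|X_{ij}|\le n^\epsilon$.

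By [BvH16, Cor. 3.12 and Rem. 3.13], a symmetric matrix with independent centered entries bounded by $\sigma_*$, whose variances have row sums at most one, has norm at most $C_0+t$ with probability at least $1-n\exp(-ct^2/\sigma_*^2)$. Here $C_0$ and $c$ are absolute constants. Consequently,
$$\|W\|\le C_0+1\quad\text{w.h.p.},\tag{6}$$
both before and after truncation.

**Levels and classes.** Given a shift $q\in\{0,\dots,L-1\}$, set
$$b_k=n^{-\gamma'-q\tau-(k-1)\kappa},\qquad\omega_k=n^{\tau/2}b_k\qquad(1\le k\le M+1).$$
A coordinate $u_i$ has *level* $0$ if $u_i^2\ge n^\tau b_1$. It has level $k\in[M]$ if
$$n^\tau b_{k+1}\le u_i^2\le b_k .$$
The *class* of level $k$ is $\lceil k/m\rceil\in\{0,\dots,\ell\}$. If $1\le k'\le k$ belong to the same class, then
$$b_{k'}\le n^{\gamma'}b_{k+1}.\tag{7}$$

Write $u^{[k]}$ for the part of $u$ of level $k$, and $u^{[<k]}=\sum_{k'<k}u^{[k']}$. Call $u\in\{0,\frac1n,\dots,1\}^n$ *admissible* for the shift $q$ if $\|u\|\le1$, every non-zero coordinate has a level, and
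$$\big(S(u^{[<k]})^2\big)_j\le\omega_k\qquad\text{for all }k\in[M]\text{ and }j\in\operatorname{supp}u^{[k]}.\tag{8}$$

**Lemma 8.** Every unit vector of $\mathbb R_+^n$ is within distance $L^{-1/2}+o(1)$ of a vector that is admissible for some shift. The $o(1)$ is uniform.

*Proof.* Round the coordinates down to multiples of $1/n$. This moves the vector by at most $n^{-1/2}$.

The sets $\bigcup_k(b_k,n^\tau b_k)$ associated with distinct shifts are disjoint. For one shift, the coordinates whose squares lie in this set have total squared mass at most $1/L$. Delete them. Delete also the coordinates with $u_i^2\le b_{M+1}$, whose squared mass is at most $n^{1-(\ell+1)\gamma'}=o(1)$.

Finally, for $k=1,\dots,M$ in turn, delete the coordinates of level $k$ that violate (8). The entries of $S(u^{[<k]})^2$ sum to at most one, so there are at most $1/\omega_k$ such coordinates. Their squared mass is at most $b_k/\omega_k=n^{-\tau/2}$. ∎

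Since $L$ is arbitrary, (6) and Lemma 8 reduce Proposition 7 to the following statement for a fixed shift:
$$\max_{u\text{ admissible}}\langle u,Wu\rangle\le\lambda+o_{\mathbb P}(1).\tag{9}$$

For $1\le k\le M+1$, the vector $u^{[<k]}$ has at most $n^{-\tau}/b_k$ non-zero coordinates. Therefore,
$$\log\#\{u^{[<k]}:u\text{ admissible}\}\le3n^{-\tau}b_k^{-1}\log n.\tag{10}$$

### 4.3 The contribution of one level

Fix a level $k\in[M]$, and let $p$ be its class. For an admissible $u$, write $y=u^{[<k]}$ and $v=u^{[k]}$. Split $y=y'+y''$, where $y'$ collects the classes smaller than $p$ and $y''$ is the part of class $p$. Define
$$J_k=\big\{j:\ (Sy^2)_j\le\omega_k,\ \ (S(y^2+v^2))_j>\omega_{k+1}\big\}$$
and
$$P_k(y,v)=\frac{\|v\|^2}{z_p}+z_p\sum_{j\in J_k}\Big(\theta\,(Sy'^2)_j+\frac12\big(S(y''^2+v^2)\big)_j\Big).$$

**Lemma 9.** Uniformly over the admissible vectors,
$$2\langle v,Wy\rangle+\langle v,Wv\rangle\le P_k(y,v)+o_{\mathbb P}(1).$$

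We need a variant of the Lindeberg argument for maxima [CH06, Cha05]. The point is that the maximum in the error term stays outside the sum.

**Lemma 10.** Let $\mathcal V$ and $E$ be finite sets, $\beta>0$, $\phi:\mathcal V\to\mathbb R$, and $\phi_e:\mathcal V\to[0,1/\beta]$ for $e\in E$. Let $(X_e)$ be independent, centered and of unit variance, with $\mathbb E|X_e|^3\le C_3$ and $\beta\phi_e|X_e|\le1$. Let $(G_e)$ be independent standard Gaussians. Then
$$\mathbb E\max_{\mathcal V}\Big(\phi+\sum_e\phi_eX_e\Big)\le\mathbb E\max_{\mathcal V}\Big(\phi+\sum_e\phi_eG_e\Big)+\frac{\log|\mathcal V|}\beta+C\beta^2\max_{\mathcal V}\sum_e\phi_e^3,$$
where $C$ depends only on $C_3$.

*Proof.* The function $f(x)=\beta^{-1}\log\sum_{\mathcal V}\exp\beta(\phi+\sum_e\phi_ex_e)$ exceeds the maximum by an amount in $[0,\beta^{-1}\log|\mathcal V|]$. Let $\langle\cdot\rangle_x$ be the associated Gibbs average. Then $|\partial_e^3f(x)|\le8\beta^2\langle\phi_e^3\rangle_x$.

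Let $x^{(e)}$ be $x$ with its coordinate $e$ set to zero, and put $\mu_e=\beta\max\phi_e\le1$. Comparing the Gibbs weights gives
$$\exp(-\mu_e|x_e|)\,\langle\phi_e^3\rangle_{x^{(e)}}\le\langle\phi_e^3\rangle_x\le \exp(\mu_e|x_e|)\,\langle\phi_e^3\rangle_{x^{(e)}}.\tag{11}$$
Now let the coordinates $x_e$ be independent, equal to $X_e$ with probability $t$ and to $G_e$ otherwise. The derivative of $\mathbb Ef(x)$ in $t$ is the sum over $e$ of the expected differences between the choices $x_e=X_e$ and $x_e=G_e$. Expand each difference around $x^{(e)}$. The terms of order at most two cancel, and the upper bound in (11) gives
$$\Big|\frac d{dt}\mathbb Ef(x)\Big|\le C\beta^2\sum_e\mathbb E\langle\phi_e^3\rangle_{x^{(e)}}.$$
The variable $x_e$ is independent of $x^{(e)}$, and $\mathbb E\exp(-|x_e|)\ge \exp(-1)$. By the lower bound in (11), the right side is at most $C\beta^2\,\mathbb E\langle\sum_e\phi_e^3\rangle_x$. Integrating in $t$ proves the lemma. ∎

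*Proof of Lemma 9.* For a fixed $y$, let $\mathcal V$ be the set of the vectors $u^{[k]}$, where $u$ is admissible and $u^{[<k]}=y$. Put
$$F(y)=\max_{v\in\mathcal V}\big(2\langle v,Wy\rangle+\langle v,Wv\rangle-P_k(y,v)\big).$$
All the estimates below are uniform in $y$.

**Step 1: concentration.** As a function of $(X_{ij})_{i<j}$, $F(y)$ is convex. Its squared Lipschitz constant is at most
$$4\max_{v\in\mathcal V}\sum_{i,j}s_{ij}(y_i^2+v_i^2)v_j^2\le4b_k .$$
The concentration inequality for convex Lipschitz functions of bounded independent variables [BLM13, Th. 6.10] gives
$$\mathbb P\big[F(y)>\mathbb EF(y)+n^{-\epsilon}\big]\le\exp(-cn^{-4\epsilon}/b_k).$$
Since $4\epsilon<\tau<\gamma'$, (10) allows a union bound over $y$. It remains to prove that $\mathbb EF(y)\le o(1)$.

**Step 2: Gaussian entries inside the level.** Set
$$\sigma_j^2=(Sy^2)_j,\qquad B=\{j\notin\operatorname{supp}y:\ \sigma_j^2\le\omega_k\},\qquad h_j=(Wy)_j\quad(j\in B).$$
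By (8), every $v\in\mathcal V$ is supported in $B$. The variables $(h_j)_{j\in B}$ are independent of each other and of the block $W_{BB}$.

Condition on $h$ and apply Lemma 10 to the pairs $e=\{i,j\}\subset B$, with $\phi_e(v)=2\sqrt{s_{ij}}\,v_iv_j$ and $\beta=1/b_{k+1}$. Its hypotheses hold because $\beta\phi_e\le Cn^{\kappa-\gamma/2}\le n^{-\epsilon}$. By (10) for $k+1$, the first error term is at most $3n^{-\tau}\log n$. The second is at most
$$C\beta^2n^{-\gamma/2}\max_v\sum_{i,j}s_{ij}v_i^3v_j^3\le C\beta^2n^{-\gamma/2}b_k^2=Cn^{2\kappa-\gamma/2}.$$
At a cost $o(1)$, we can thus replace $\langle v,Wv\rangle$ with $\langle v,Gv\rangle$, where $G$ is an independent Gaussian matrix with variance profile $S$.

**Step 3: Gaussian comparison.** Lemma 4.6 of [vH17], with its free parameter equal to one, states that for all $v,w\in\mathbb R^n$,
$$\mathbb E\big(\langle v,Gv\rangle-\langle w,Gw\rangle\big)^2\le4\big\|v\odot\sqrt{Sv^2}-w\odot\sqrt{Sw^2}\big\|^2-\langle v^2-w^2,S(v^2-w^2)\rangle .$$
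Let $S^-$ be the negative spectral part of $S$. Let $g\sim\mathcal N(0,I_n)$ and $Y\sim\mathcal N(0,S^-)$ be independent of each other and of $h$. The increments of $\langle v,Gv\rangle$ are then dominated by those of
$$2\langle g,v\odot\sqrt{Sv^2}\rangle+\langle Y,v^2\rangle .$$
We have $\langle Y,v^2\rangle\le\|Y\|_\infty$ and $S^-_{ii}\le(\sum_js_{ij}^2)^{1/2}\le Cn^{-\gamma/2}$. Hence $\mathbb E\|Y\|_\infty=o(1)$.

The Sudakov-Fernique inequality holds for Gaussian processes with a common mean function [AT07, Th. 2.2.3]. Applying it conditionally on $h$, and writing $x_j(v)=(Sv^2)_j$, we obtain
$$\mathbb EF(y)\le\mathbb E\max_{v\in\mathcal V}\Big(2\sum_{j\in B}v_j\big(h_j+\sqrt{x_j(v)}\,g_j\big)-P_k(y,v)\Big)+o(1).$$

**Step 4: removal of the small fields.** Put $\omega=\omega_{k+1}$, and define
$$\tilde h_j=h_j\mathbf 1_{\sigma_j^2>\omega},\qquad\rho(x)=(\sqrt x-\sqrt\omega)_+,\qquad\psi_j(x)=\big(\tilde h_j+\rho(x)g_j\big)_+^2 .$$
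Let $\Xi=\max_{j\in B}(|g_j|+|h_j|/\sigma_j)$, with $0/0=0$. Hoeffding's inequality gives $\mathbb E\Xi^2\le Cn^{2\epsilon}\log n$.

Each $v\in\mathcal V$ has at most $n^{-\tau}/b_{k+1}$ non-zero coordinates, so $\sqrt\omega\,\|v\|_1\le n^{-\tau/4}$. Replacing $h_j+\sqrt{x_j}\,g_j$ with $\tilde h_j+\rho(x_j)g_j$ therefore costs at most $2n^{-\tau/4}\,\mathbb E\Xi=o(1)$. Since $v_j\ge0$, we have $2v_ja\le v_j^2/z_p+z_pa_+^2$ for every real $a$. It follows that
$$\mathbb EF(y)\le\mathbb E\max_{v\in\mathcal V}\Big(\frac{\|v\|^2}{z_p}+z_p\sum_{j\in B}\psi_j(x_j(v))-P_k(y,v)\Big)+o(1).\tag{12}$$

**Step 5: a uniform law of large numbers.** The random functions $(\psi_j)_{j\in B}$ are independent. They are continuous, and constant on $[0,\omega]$. For $x>\omega$,
$$|\psi_j'(x)|\le\big(|\tilde h_j|/\sqrt\omega+|g_j|\big)|g_j|\le n^{\kappa/2}\,\Xi^2,$$
because $\sigma_j^2\le\omega_k=n^\kappa\omega$ on $B$. Let $(\varsigma_j)$ be independent random signs. Symmetrization, followed by the contraction principle [BLM13, Th. 11.6] for the functions $\psi_j-\psi_j(0)$, yields
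$$\mathbb E\max_v\sum_{j\in B}(\psi_j-\mathbb E\psi_j)(x_j(v))\le2n^{\kappa/2}\,\mathbb E\Xi^2\cdot\mathbb E\max_v\sum_{j\in B}\varsigma_j(Sv^2)_j .$$
Since $\sum_iv_i^2\le1$, the last expectation is at most
$$\mathbb E\max_i\Big|\sum_{j\in B}s_{ij}\varsigma_j\Big|\le Cn^{-\gamma/2}\sqrt{\log n}.$$
As $\kappa/2+2\epsilon<\gamma/2$, we may replace $\psi_j$ with $\mathbb E\psi_j$ in (12) at a cost $o(1)$.

**Step 6: the means.** Fix $v\in\mathcal V$ and $j\in B$, and write $x=x_j(v)$. There are three cases.

- If $j\notin J_k$, then $\sigma_j^2+x\le\omega$, and $\psi_j(x)=0$.
- If $j\in J_k$ and $\sigma_j^2\le\omega$, then $\mathbb E\psi_j(x)=\rho(x)^2/2\le x/2$.
- If $j\in J_k$ and $\sigma_j^2>\omega$, we claim that
$$\mathbb E\psi_j(x)\le\theta(Sy'^2)_j+\tfrac12\big((Sy''^2)_j+x\big)+o(1)(\sigma_j^2+x).\tag{13}$$

To prove (13), write $(Wy'')_j=\sum_ia_iX_{ij}$. By (7),
$$a_i^2\le Cn^{\gamma'-\gamma}b_{k+1}\le Cn^{\gamma'-\gamma}\sigma_j^2,$$
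so that $\sum_ia_i^3\le Cn^{(\gamma'-\gamma)/2}\sigma_j^3$. For $d>0$, the function $f_d(t)=\mathbb E(t+d\xi)_+^2$ satisfies $t_+^2\le f_d(t)\le t_+^2+d^2$ and $|f_d'''|\le1/d$. Replacing the $X_{ij}$ in $(Wy'')_j$ one at a time with Gaussians therefore changes $\mathbb E\psi_j(x)$ by at most $d^2+C\sum_ia_i^3/d$. This is $o(1)\sigma_j^2$ for $d=n^{(\gamma'-\gamma)/6}\sigma_j$.

After the replacement, the field is $(Wy')_j$ plus an independent centered Gaussian of variance at most $(Sy''^2)_j+x$. Assumption 3 gives (13).

Finally, $\sum_j(\sigma_j^2+x_j(v))\le1$. Summing the three cases shows that the right side of (12) is at most $o(1)$. ∎

### 4.4 End of the proof of Proposition 7

We first dispose of level $0$. For a fixed $u^{[0]}$, Hoeffding's inequality and the bound $s_{ij}\le Cn^{-\gamma}$ give
$$\mathbb P\big[\langle u^{[0]},Wu^{[0]}\rangle>n^{-\epsilon}\big]\le\exp(-cn^{\gamma-4\epsilon}).$$
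By (10), there are at most $\exp(3n^{\gamma'+\kappa}\log n)$ choices for $u^{[0]}$, and $\gamma'+\kappa<\gamma-4\epsilon$. A union bound and Lemma 9 show that, uniformly over the admissible vectors,
$$\langle u,Wu\rangle\le\sum_{k=1}^MP_k\big(u^{[<k]},u^{[k]}\big)+o_{\mathbb P}(1).\tag{14}$$

For a given $u$, the sets $J_1,\dots,J_M$ are disjoint. Indeed, if $j\in J_k$ and $k'>k$, then $(S(u^{[<k']})^2)_j>\omega_{k+1}\ge\omega_{k'}$, so $j\notin J_{k'}$. Consequently,
$$\sum_k\sum_{j\in J_k}s_{ij}\le1\qquad\text{for every }i.$$
Collect the terms containing $u_i^2$ in the sum in (14). Since $(z_p)$ is non-increasing, the coefficient of $u_i^2$ is at most $\theta z_1$ if $u_i$ has class $0$. If $u_i$ has class $p\ge1$, the coefficient is at most
$$\frac1{z_p}+\max\Big(\frac{z_p}2,\ \theta z_{p+1}\Big),\qquad\text{where }z_{\ell+1}=0.\tag{15}$$
These coefficients are at most $\lambda$ by (4) and (5). This proves (9).

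Suppose now that $\gamma<1/\ell$ and that $S$ is spread. Let $k'\le k$ be two levels of the same class $p$, with $1\le p<\ell$. We have $|\operatorname{supp}u^{[k']}|\le1/b_{k'+1}$ and $|J_k|\le1/b_{k+1}\le n^{\ell\gamma'+\kappa}$. By (3) and (7),
$$\sum_{j\in J_k}\big(S(u^{[k']})^2\big)_j\le Cb_{k'}\Big(\frac1{n\,b_{k'+1}b_{k+1}}+\frac{\log n}{n^\gamma b_{k+1}}\Big)\le C\big(n^{\ell\gamma'+2\kappa-1}+n^{\gamma'-\gamma}\log n\big).$$
This tends to zero, because $\ell\gamma'+2\kappa<\ell\gamma<1$. Thus the terms of $P_k$ that carry the factor $1/2$ are negligible in the classes $p<\ell$. For these classes, $z_p/2$ can be removed from (15), and the last assertion follows. ∎

## 5. Proof of the lower bound in Theorem 4

### 5.1 A delocalized vector by an AMP approach

We use the following special case of Hachem's theorem.

**Proposition 11** ([Hac24, Th. 2]). Let $X$ satisfy Assumption 1, and let $K\to\infty$. Let $S$ be deterministic, with entries at most $C/K$, at most $CK$ non-zero entries per row, and row sums at least $c$. Assume that $\|W\|\le C$ w.h.p. Let $\eta\in\mathbb R^n$ be deterministic with $\|\eta\|_\infty\le C$.

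Define centered Gaussian sequences $(Z_i^t)_{t\ge1}$ by
$$\mathbb EZ_i^{t+1}Z_i^{t'+1}=\sum_js_{ij}\,\mathbb EU_j^tU_j^{t'},\qquad U_j^0=1,\qquad U_j^t=(Z_j^t+\eta_j)_+ .$$
Put $u^0=1_n$ and $x^1=Wu^0$. For $t\ge1$, put
$$u^t=(x^t+\eta)_+,\qquad x^{t+1}=Wu^t-\operatorname{diag}\big(S\,\mathbb P[Z^t+\eta>0]\big)u^{t-1}.$$
Then, for every $T$ and every pseudo-Lipschitz function $\varphi$ of order two,
$$\frac1n\sum_i\Big(\varphi(\eta_i,x_i^1,\dots,x_i^T)-\mathbb E\varphi(\eta_i,Z_i^1,\dots,Z_i^T)\Big)\to0\quad\text{in probability}.$$

The idea of building near-optimal non-negative vectors from such iterates is due to Montanari and Richard [MR16].

**Lemma 12.** Let $W$ follow the Erdős-Rényi model. Let $h\in\mathbb R^n$ be independent of $(A,X)$, with i.i.d. coordinates that converge in law to $\mathcal N(0,1)$ and have bounded fourth moments. Fix $z\in(0,\sqrt2)$ and $\delta>0$. There is a random $v\in\mathbb R_+^n$ such that w.h.p.
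$$\Big|\|v\|^2-\frac{z^2}{2-z^2}\Big|+\Big|\langle v,Wv\rangle-\frac{z^3}{2-z^2}\Big|+\Big|\frac{\langle h,v\rangle}{\sqrt n}-\frac z2\Big|\le\delta .$$

*Proof.* Let $\eta_j$ and $\bar\eta$ be the projections of $h_j$ and $\xi$ on $[-R,R]$, and put $m_R=\mathbb E\bar\eta^2$. By Bernstein's inequality and a union bound, the measures $\sum_js_{ij}\delta_{\eta_j}$ converge weakly to the law of $\bar\eta$, uniformly in $i$, in probability. Condition on $(A,\eta)$ and apply Proposition 11 to $zW$, whose profile is $z^2S$. The norm condition is (6).

By induction on $t$ and continuity of Gaussian expectations, the covariances of $(Z_i^t)_t$ converge, uniformly in $i$, to those of a centered Gaussian sequence $(Z_t)_t$. We take this sequence independent of $\bar\eta$. It satisfies
$$\mathbb EZ_{t+1}Z_{t'+1}=z^2\,\mathbb EU_tU_{t'},\qquad U_0=1,\qquad U_t=(Z_t+\bar\eta)_+ ,$$
and its variances are positive.

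The law of $(\bar\eta,Z_1,Z_2,\dots)$ is invariant under a global change of sign. Hence the diagonal coefficients in the AMP recursion converge uniformly to $z^2/2$. With $a_t=\mathbb EU_t^2$, the same symmetry gives, for $t\ge1$,
$$a_t=\frac{z^2a_{t-1}+m_R}2,\qquad\mathbb EZ_tU_t=\frac{z^2a_{t-1}}2,\qquad\mathbb E\bar\eta U_t=\frac{m_R}2 .$$
Combined with the inequality $(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2$, it also gives, for $t\ge2$,
$$\mathbb E(Z_{t+1}-Z_t)^2=z^2\,\mathbb E(U_t-U_{t-1})^2\le\frac{z^2}2\,\mathbb E(Z_t-Z_{t-1})^2 .$$
Since $z^2<2$, these increments tend to zero, and $a_t\to m_R/(2-z^2)$.

As $n\to\infty$, the AMP recursion and Proposition 11 give
$$\frac1n\langle u^t,zWu^t\rangle\to\mathbb E\,U_t\Big(Z_{t+1}+\frac{z^2}2U_{t-1}\Big)$$
in probability. The right side tends to $z^2m_R/(2-z^2)$ as $t\to\infty$.

Take $v=zu^t/\sqrt n$. Letting $n\to\infty$ and then $t\to\infty$, the quantities $\|v\|^2$, $\langle v,Wv\rangle$ and $\langle\eta,v\rangle/\sqrt n$ converge to $m_R$ times the values in the statement. Finally, $\|h-\eta\|^2/n\to\mathbb E(|\xi|-R)_+^2$ in probability, and $m_R\to1$ as $R\to\infty$. It suffices to choose $R$, and then $t$, large enough. ∎

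The Rayleigh quotient of $v$ is arbitrarily close to $z$. Taking any independent Gaussian vector $h$ and letting $z\uparrow\sqrt2$, we obtain $\Lambda(W)\ge\sqrt2-o_{\mathbb P}(1)$. It remains to show that $\Lambda(W)>\lambda$ w.h.p. whenever $\sqrt2<\lambda<\lambda_\ell(\theta_+)$.

### 5.2 The tree structure

Let $D_k$ be the set of vertices at graph distance $k$ from vertex $1$. We explore the graph in $\ell$ steps. Step $k$ reveals the pairs $(A_{ij},X_{ij})$ with $i\in D_{k-1}$ and $j\notin D_0\cup\dots\cup D_{k-1}$. Since $\mathbb E|D_k|\le K^k$ and $K^\ell=o(n)$, both $|D_k|$ and $K|D_{k-1}|$ are $o_{\mathbb P}(n)$ for $k\le\ell$.

Let $y^0$ be the indicator of vertex $1$. For $k\in[\ell]$, set
$$y_j^k=(W_{ij})_+\,y_i^{k-1}$$
if $j\in D_k$ has exactly one neighbor $i$ in $D_{k-1}$. Set $y_j^k=0$ otherwise.

Given the first $k-1$ steps, the $y_j^k$ with $j\notin D_0\cup\dots\cup D_{k-1}$ are independent. Their conditional moments satisfy
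$$\mathbb E(y_j^k)^2=\frac{\theta_+}n\Big(1-\frac Kn\Big)^{|D_{k-1}|-1}\|y^{k-1}\|^2,\qquad\mathbb E(y_j^k)^4\le\frac C{nK}\|y^{k-1}\|_4^4 .$$
By induction and Chebyshev's inequality,
$$\mathbb E\|y^k\|_4^4\le(C/K)^k,\qquad\|y^k\|^2\to\theta_+^k>0\quad\text{in probability}.$$

Put $\hat y^k=y^k/\|y^k\|$. By construction, $\langle y^k,Wy^{k-1}\rangle=\|y^k\|^2$, so
$$\langle\hat y^k,W\hat y^{k-1}\rangle\to\sqrt{\theta_+}.$$
The entries inside $D_k$ have not been revealed. Thus $\langle\hat y^k,W\hat y^k\rangle$ is conditionally centered with variance at most $2/n$, and it tends to zero. There are no edges between non-consecutive layers.

### 5.3 Joining the two vectors

Let $B$ be the complement of $D_0\cup\dots\cup D_\ell$, so that $|B|/n\to1$ in probability. The only layer adjacent to $B$ is $D_\ell$. For $j\in B$, put $h_j=\sqrt n\,(W\hat y^\ell)_j$.

Given the exploration, the $h_j$ are i.i.d., centered and of unit variance, and they are independent of the entries inside $B$. Each $h_j$ is a sum of independent terms whose fourth moments add up to at most
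$$\frac{Cn}K\|\hat y^\ell\|_4^4=O_{\mathbb P}\Big(\frac n{K^{\ell+1}}\Big)=o_{\mathbb P}(1).$$
This is where we use $\gamma>1/(\ell+1)$. By Lyapunov's theorem, $h$ conditionally satisfies the hypotheses of Lemma 12. Up to the factor $\sqrt{|B|/n}$, the block $W_{BB}$ follows the Erdős-Rényi model on $B$.

Apply Lemma 12 on $B$ with $z=z(\lambda)$. Since $\lambda=1/z+z/2$, the resulting vector $v$ satisfies w.h.p.
$$2\langle v,W\hat y^\ell\rangle+\langle v,Wv\rangle-\lambda\|v\|^2=z+\frac{(z-\lambda)z^2}{2-z^2}+O(\delta)=\frac z2+O(\delta).$$

Because $\sqrt2<\lambda<\lambda_\ell(\theta_+)$, the form $Q_\lambda$ with $\theta=\theta_+$ is positive at some vector $c$. Its off-diagonal coefficients are non-negative, so we can take $c\in\mathbb R_+^{\ell+1}$. The non-negative vector
$$u=\sum_{k=0}^\ell c_k\hat y^k+c_\ell v$$
then satisfies
$$\langle u,Wu\rangle-\lambda\|u\|^2=Q_\lambda(c)+O(\delta)+o_{\mathbb P}(1).$$
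For small $\delta$ this is positive w.h.p., and Theorem 4 is proven. ∎

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By continuity, we may assume that $\sigma>0$. Let $f(x)=\mathbb E(x+\sigma\xi)_+^2$. Its second derivative $f''(x)=2\,\mathbb P[x+\sigma\xi>0]$ is non-decreasing and at most $2$. Thus $f(x)\le\sigma^2/2+f'(0)x+x^2$, which proves the first assertion. The second follows from the identity $\mathbb EY_+^2=\mathbb EY^2/2$ for a symmetric variable $Y$.

For the third, we may assume by homogeneity that $\sum_ea_e^2=1$. Let $\Gamma$ and $(\Gamma^e)$ be independent centered gamma processes, so that $\Gamma_1+1$ is standard exponential. Put $Y_t=\sum_ea_e\Gamma_t^e$. The generator of $a\Gamma$ is
$$f\mapsto a^2\int_0^\infty\!\!\int_0^1(1-s)f''(\cdot+say)\,ds\;y\exp(-y)\,dy .$$
Since $0\le a_e\le1$ and $f''$ is non-decreasing, the generator of $Y$ applied to $f$ is at most that of $\Gamma$. Hence $t\mapsto\mathbb Ef(\Gamma_t+Y_{1-t})$ is non-decreasing, and $\mathbb Ef(Y_1)\le\mathbb Ef(\Gamma_1)$.

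The quantity $\mathbb E(\Gamma_1+\sigma\xi)_+^2$ equals $2/e$ at $\sigma=0$. Its derivative with respect to $\sigma^2$ is
$$\mathbb P[\Gamma_1+\sigma\xi>0]=\tfrac12+\tfrac12\,\mathbb E\Delta(\sigma|\xi|),\qquad\Delta(x)=\mathbb P[\Gamma_1>x]-\mathbb P[\Gamma_1<-x].$$
We have $\Delta(x)=(2/e)\cosh x-1$ on $[0,1]$, and $\Delta>0$ on $[1,\infty)$. So $\Delta$ changes sign once, from negative to positive. Also $\int_0^\infty\Delta=\mathbb E\Gamma_1=0$. Since the density of $\sigma|\xi|$ is decreasing, $\mathbb E\Delta(\sigma|\xi|)\le0$. Therefore $\mathbb Ef(\Gamma_1)\le2/e+\sigma^2/2$. ∎

*Proof of Lemma 2.* Complete the squares in $-Q_\lambda$ in the order $c_\ell,\dots,c_0$. The successive pivots are $\lambda-z(\lambda)/2=1/z_\ell$, then $1/z_{\ell-1},\dots,1/z_1$, and finally $\lambda-\theta z_1$. This gives the criterion. If $\theta\ge1/2$, then $\lambda-\theta z_\ell\le1/z_\ell$. Hence $z_{\ell-1}\ge z_\ell$, and the monotonicity propagates through (2).

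For $\ell=1$, we have $\theta z(\lambda)<\sqrt2<\lambda$, which gives the first item.

For $\ell=2$, the criterion reads $\lambda-\theta z(\lambda)-\theta/\lambda>0$. The left side is increasing in $\lambda$, and it equals $\sqrt2(1-3\theta/2)$ at $\lambda=\sqrt2$. For $\theta>2/3$, its zero satisfies $\lambda^4-2\theta\lambda^2=\theta^2/(2\theta-1)$. This gives the second item.

For the third item, dropping the term $z(\lambda)c_\ell^2/2$ from $Q_\lambda$ leaves the form of a path with $\ell+1$ vertices. The largest eigenvalue of this path is $2\cos\frac\pi{\ell+2}$, which gives the lower bound. If $\lambda>2\sqrt\theta\ge\sqrt2$, then $z(\lambda)<1/\sqrt\theta$. By induction all the $z_p$ lie in $(0,1/\sqrt\theta)$, so the criterion holds. This gives the upper bound. ∎

## References

[AHMN23] I. Akjouj, W. Hachem, M. Maïda, and J. Najim. Equilibria of large random Lotka-Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820, 2023.

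[AT07] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[BKW20] A. S. Bandeira, D. Kunisky, and A. S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243, 2020.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Bun17] G. Bunin. Ecological communities with Lotka-Volterra dynamics. *Phys. Rev. E*, 95:042414, 2017.

[BvH16] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44(4):2479–2506, 2016.

[CH06] P. Carmona and Y. Hu. Universality in Sherrington-Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

[Cha05] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[FKS89] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue of random regular graphs. In *Proc. 21st ACM STOC*, 1989.

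[Gal18] T. Galla. Dynamically evolved community size and stability of random Lotka-Volterra ecosystems. *Europhys. Lett.*, 123(4):48004, 2018.

[GH25] M. Y. Gueddari and W. Hachem. Spin glass analysis of the invariant distribution of a Lotka-Volterra SDE with a large random interaction matrix. arXiv:2510.15754, 2025.

[Hac24] W. Hachem. Approximate Message Passing for sparse matrices with application to the equilibria of large ecological Lotka-Volterra systems. arXiv preprint, 2023. Statement numbers refer to the revised version of June 11, 2024.

[HS98] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[Leh99] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121, 1999.

[LMA25] T. J. Leonardi, A. Maritan, and S. Azaele. Griffiths phase emerging from strong mutualistic disorder in high-dimensional interacting systems. arXiv:2509.24692, 2025.

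[MR16] A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory*, 62(3):1458–1484, 2016.

[MTB22] S. Marcus, A. M. Turner, and G. Bunin. Local and collective transitions in sparsely-interacting ecological communities. *PLOS Comput. Biol.*, 18(7):e1010274, 2022.

[TAA+25] T. Tonolo, M. C. Angelini, S. Azaele, A. Maritan, and G. Gradenigo. Generalized Lotka-Volterra model with sparse interactions: non-Gaussian effects and topological multiple-equilibria phase. arXiv:2503.20887, 2025.

[TDM25] M. Tarabolo, L. Dall'Asta, and R. Mulet. Sparse interactions reshape stability in random Lotka-Volterra dynamics. arXiv:2512.22563, 2025.

[vH17] R. van Handel. On the spectral norm of Gaussian random matrices. *Trans. Amer. Math. Soc.*, 369, 2017. arXiv:1502.05003.
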